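# Equal Tests for Equal Ideas? A Second Tail Threshold in A/B Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Azevedo, Deng, Montiel Olea, Rao, and Weyl (2020) show that a firm should test all of its ideas when the distribution of idea quality has tail coefficient $\alpha<3$. We ask whether identical ideas should also receive tests of the same size. For Student $t$ priors with $\alpha>1$ degrees of freedom, the answer is yes for every location, scale, and budget if and only if $\alpha\le\alpha^*\approx1.82$. The constant $\alpha^*$ solves an explicit equation. Sufficiency follows from a general theorem: the value of information is strictly concave at every sample size for any smooth, symmetric, unimodal prior with a finite mean whose density nowhere decays faster than a power law with coefficient $\alpha^*$. For Student priors with $\alpha^*<\alpha<2$, equal testing can be suboptimal, but it secures a positive share of the optimal gain that depends only on $\alpha$. For $\alpha\ge2$, its share can be arbitrarily small.

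## 1 Introduction

A firm with many ideas and a limited number of users has to decide which ideas to test and how large to make each test. Azevedo, Deng, Montiel Olea, Rao, and Weyl (2020), henceforth ADMRW, show that the first decision depends on the tail coefficient $\alpha$ of idea quality. If $\alpha<3$, the first users assigned to an idea have infinite marginal product, so every idea should be tested. They call this lean experimentation.

This paper studies the second decision. The obvious way to go lean is to divide users equally among ideas that look the same ex ante, and ADMRW do so in their counterfactuals. But equal division is optimal for all budgets only if data has decreasing returns at *every* sample size. The existing theory for fat-tailed priors describes returns as the sample size tends to zero or infinity.[1]

Our main result is that equal division has its own threshold, $\alpha^*\approx1.82$. Consider a symmetric, unimodal prior with a finite mean. If its density nowhere decays faster than a power law with coefficient $\alpha^*$, then returns to data are decreasing everywhere (Theorem 1). The constant cannot be improved. For every symmetric prior with a tail coefficient above $\alpha^*$, a region of increasing returns appears once the prior mean is close enough to zero without being zero (Theorem 2). Thus fat tails can remove the classical nonconcavity in the value of information at the origin and still leave one at intermediate sample sizes.[2]

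The table summarizes the results for the Student $t$ family estimated by ADMRW, with mean $M$, scale $s$, and $\alpha$ degrees of freedom.

| Tail coefficient | Is the value of information concave? | Worst-case share of the optimal gain under equal division |
|---|---|---|
| $1<\alpha\le\alpha^*$ | Always | One |
| $\alpha^*<\alpha<2$ | For large $\lvert M\rvert/s$, but not for small $\lvert M\rvert/s>0$ | Strictly between zero and one |
| $2\le\alpha<3$ | For large $\lvert M\rvert/s$, but not for small $\lvert M\rvert/s>0$ | Zero |
| $\alpha>3$ | Never if $M\ne0$ (ADMRW) | Zero |

Section 2 states the model. Section 3 presents the main theorems and their consequences for experimentation. Section 4 applies them to the published estimates for Microsoft Bing. Section 5 describes the optimal strategy in a limit where equal division fails, and examines the assumptions. The Appendix contains the proofs.

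[1] The closest earlier results are Theorems 1 and 2 of ADMRW, which give the two limits, and the solution of the Gaussian case by Azevedo, Mao, Montiel Olea, and Velez (2023). Sudijono, Ejdemyr, Lal, and Tingley (2024) compute optimal allocations for general priors by dynamic programming, and study equal division over a subset of ideas when the value of information is first convex and then concave. They describe equal division as optimal for sufficiently heavy-tailed Student priors, citing ADMRW. The corresponding result in ADMRW establishes only that all ideas are tested. We prove the stronger statement and find its exact range.

[2] The nonconcavity is due to Radner and Stiglitz (1984); see also Chade and Schlee (2002) and Keppo, Moscarini, and Smith (2008). Frazier and Powell (2010) show that it can make equal division suboptimal when a single alternative is to be selected, and prove concavity for large samples. Whitmeyer (2024) obtains global concavity by measuring information with a divergence and choosing the experiment optimally. Here the experiment is normal and information is measured in users.

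## 2 The A/B Testing Problem

### 2.1 Model

We use the model of ADMRW. There are $I\ge2$ ideas with independent qualities $\Delta_i$, and there are $N>0$ users. Assigning $n_i\in[0,\infty)$ users to idea $i$ reveals $\Delta_i$ plus independent normal noise with variance $\sigma_i^2/n_i$. The firm is risk neutral and implements the ideas with positive posterior mean.

Dropping the subscript, let $P_n$ be the posterior mean after a test with $n$ users. The *production function*, or value of information, is

$$f(n)=\mathbb E[P_n^+]-\mathbb E[\Delta]^+ .$$

The firm maximizes its *gain* $\sum_i f_i(n_i)$ subject to $\sum_i n_i\le N$. Ideas are *identical* if they have the same prior and the same $\sigma$. *Equal division* is the strategy $n_i=N/I$.

### 2.2 Assumptions and Notation

Throughout, $\Delta=M+X$, where $\mathbb E|X|<\infty$ and $X$ has a positive, even, continuously differentiable density $p$. The prior has *tail coefficient* $\alpha>1$ if $p$ is regularly varying at infinity with index $-(\alpha+1)$.

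A statement about all sample sizes needs an assumption about the whole prior.

**Definition.** The prior is *uniformly $\alpha$-fat* if

$$0\le-\frac{x\,p'(x)}{p(x)}\le\alpha+1\qquad\text{for all }x. \tag{1}$$

Equivalently, on $(0,\infty)$ the density $p$ is nonincreasing and $x^{\alpha+1}p(x)$ is nondecreasing. The condition weakens as $\alpha$ grows.

For a Student prior with $\alpha$ degrees of freedom and scale $s$, the middle term of (1) is $(\alpha+1)x^2/(\alpha s^2+x^2)$. This prior is therefore uniformly $\alpha$-fat, and its tail coefficient is $\alpha$.

We write $\phi$ and $\Phi$ for the density and distribution function of a standard normal variable $Z$.

## 3 Theoretical Results

### 3.1 The Critical Coefficient

For $1<\alpha\le2$, let $H_\alpha$ solve Hermite's equation

$$H''=zH'-(\alpha-1)H,\qquad H(0)=0,\quad H'(0)=1, \tag{2}$$

and set $K_\alpha=(\alpha-1)H_\alpha/H_\alpha'$. For example, $H_2(z)=K_2(z)=z$.

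**Proposition 1** (Critical Coefficient). *There is a unique $\alpha^*\in(1,2)$ such that*

$$\max_{z>0}K_{\alpha^*}(z)=\sqrt{3-\alpha^*}.$$

*It satisfies $1.82<\alpha^*<1.83$, and it is the unique root in $(1,2)$ of*

$$K_\alpha\!\left(\frac{2}{\sqrt{3-\alpha}}\right)=\sqrt{3-\alpha}.$$

### 3.2 Main Results: Global Shape of the Production Function

**Theorem 1** (Decreasing Returns at Every Sample Size). *If the prior is uniformly $\alpha^*$-fat, then $f''(n)<0$ for all $n>0$, whatever the values of $M$ and $\sigma$.*

The theorem requires neither a parametric form nor a tail coefficient.

To see that its constant is sharp, consider a firm that is almost indifferent about implementing an untested idea. Define

$$F_\alpha(r)=\mathbb E\Big[\big(r^{(\alpha-1)/2}H_\alpha(Z)-1\big)^+\Big]\qquad(1<\alpha\le2),$$

and let $F_\alpha=F_2$ for $\alpha>2$.

**Theorem 2** (Production Function Near Indifference). *Fix $\sigma$ and a density $p$ with tail coefficient $\alpha>1$. There are sample sizes $n_M>0$ such that, as $M\to0$ through nonzero values,*

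$$\frac{f(r\,n_M)}{|M|}\to F_\alpha(r)$$

*locally uniformly in $r\ge0$. The limit has the following shape.*

1. *If $\alpha\le\alpha^*$, it is strictly concave.*
2. *If $\alpha^*<\alpha<2$, it is strictly concave, then strictly convex, then strictly concave. Its slope at zero is infinite.*
3. *If $\alpha\ge2$, it is strictly convex on $[0,1]$ and strictly concave on $[1,\infty)$.*

*In particular, if $\alpha>\alpha^*$, then $f$ fails to be concave for all sufficiently small $M\ne0$.*

An exact formula for the curvature of $f$ connects the two theorems. Take $M<0$, and let $m=\sqrt n|M|/\sigma$. The firm implements the idea when the signal exceeds the prior mean by some number $y(n)$ of standard errors. Let $j=-2n\,y'(n)$ be the speed at which the firm relaxes this standard as the test grows. Lemma A.2 shows that, for a uniformly $\alpha$-fat prior,

$$\frac{2n f''(n)}{f'(n)}=(\alpha-3)+j(j+m)-\tau, \tag{3}$$

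where $\tau\ge0$ is a posterior average of the slack in the upper bound of (1).

The first term corresponds to the rate $n^{(\alpha-3)/2}$ that ADMRW find for the marginal product near zero. The second term is an opposing force: data can have increasing returns when the standard for implementation is falling quickly.

A heuristic calculation shows where $\alpha^*$ comes from. Take $\alpha<2$. Near indifference, $m$ and $\tau$ are negligible, and the standard solves $n^{(\alpha-1)/2}H_\alpha(y)=\text{constant}$. Hence $j=K_\alpha(y)$, and (3) becomes $K_\alpha(y)^2-(3-\alpha)$. This is nonpositive for all $y$ exactly when $\alpha\le\alpha^*$.

The main work in Theorem 1 is to show that no uniformly $\alpha^*$-fat prior, at any distance from indifference, can overturn this sign. The proof uses (1) to derive inequalities among the posterior moments at the implementation threshold, and shows that they are incompatible with $f''\ge0$.

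### 3.3 The Optimal Experimentation Strategy

**Corollary 1** (Equal Division). *Suppose that ideas are identical.*

1. *If the prior is uniformly $\alpha^*$-fat, equal division is the unique optimal strategy for all $I$ and $N$.*
2. *If $p$ has tail coefficient $\alpha>\alpha^*$ and $M\neq0$ is sufficiently small, then for every $I$ there is an $N$ at which equal division is not optimal.*

*Thus, for Student priors with $\alpha>1$ degrees of freedom, equal division is optimal for all $(M,s,\sigma,I,N)$ if and only if $\alpha\le\alpha^*$.*

For Student priors with $\alpha^*<\alpha<3$ and $M<0$, ADMRW show that $f'(0+)=\infty$, so every optimal strategy tests every idea. In case 2, the firm then tests all of its identical ideas and gives them different sample sizes. Equal division over a subset of the ideas is not optimal either.

The next theorem asks how much a firm can lose by ignoring this. Define the *efficiency* of equal division as $If(N/I)$ divided by the optimal gain.

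**Theorem 3** (Cost of Equal Division). *Suppose that ideas are identical.*

1. *For each $\alpha\in(1,2)$ there is $c(\alpha)>0$ such that efficiency is at least $c(\alpha)$ for every uniformly $\alpha$-fat prior and all $M,\sigma,I,N$.*
2. *For any $p$ with tail coefficient $\alpha\ge2$, the infimum of efficiency over $M,I,N$ is zero. More precisely, with $N=n_M$,*
$$\lim_{M\to0}\frac{I f(N/I)}{f(N)}=\frac{\sqrt I\;\mathbb E[(Z-\sqrt I)^+]}{\mathbb E[(Z-1)^+]}.$$

With nine ideas, this limit is about $0.014$. So, even when $2\le\alpha<3$ and it is optimal to test everything, equal division can earn less than two percent of the gain from putting all users on one idea.

## 4 Implications for the Bing Estimates

ADMRW fit a Student prior to experiments at Bing. For their main metric they estimate $\alpha=1.31$, with a standard error of $0.149$. This is more than three standard errors below $\alpha^*$.

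Their counterfactuals evaluate total production as $If(N/I)$. By Corollary 1, under the estimated prior this expression is the exact optimal gain for every $I$ and $N$. The conclusion does not depend on the estimates of $M$ and $s$. It also survives any constant cost of implementing an idea, since such a cost only shifts $M$.

Ideas may also differ in location, scale, and noise. As long as each prior is uniformly $\alpha^*$-fat, Theorem 1 makes the firm's objective strictly concave. The first-order conditions then identify the unique optimum.

## 5 Additional Results and Robustness

### 5.1 Two Tiers of Experiments

When equal division fails near indifference, a firm with many ideas uses two sample sizes.

**Proposition 2** (Two Tiers). *Suppose that ideas are identical, and fix $\sigma$ and a density $p$ with tail coefficient $\alpha>\alpha^*$. There are numbers $0\le r_1<r_2$, depending only on $\alpha$, with the following property. Let $M\to0$ through nonzero values, $I\to\infty$, and $N/(In_M)\to\bar r\in(r_1,r_2)$. For any optimal strategies, the empirical distribution of $n_i/n_M$ converges weakly to the distribution on $\{r_1,r_2\}$ with mean $\bar r$. Moreover, $r_1>0$ if and only if $\alpha<2$.*

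For $\alpha<2$, both the small and the large tests use a positive share of the users. For $\alpha\ge2$, the share used by the small tests vanishes.

### 5.2 Priors Far from Indifference

For uniformly $\alpha$-fat priors, the range $\alpha<3$ does give global concavity if the firm has a strong enough default.

**Proposition 3** (Strong Defaults). *For each $\alpha\in(1,3)$ there is $C(\alpha)<\infty$ such that $f''<0$ everywhere whenever the prior is uniformly $\alpha$-fat and $|M|>C(\alpha)\,\mathbb E|X|$.*

### 5.3 The Role of the Uniform Condition

No assumption on the tail coefficient alone can replace (1) in Theorem 1. Mix a normal prior of mean $M\ne0$ with a small weight $\varepsilon$ on a Student prior of the same mean. The mixture has the Student tail coefficient. By (A.1) below, its production function converges uniformly to the Gaussian one as $\varepsilon\to0$. The Gaussian production function is strictly convex near zero (Azevedo et al., 2023), so the mixture's is not concave for small $\varepsilon$.

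## 6 Conclusion

For Student priors, three versions of lean experimentation have three different thresholds. Testing every idea is optimal for $\alpha<3$, as ADMRW show. Testing ideas equally guarantees a fixed share of the optimal gain exactly when $\alpha<2$. Testing them equally is always optimal exactly when $\alpha\le\alpha^*$.

Our proofs use the symmetry of the prior, and we have not determined the threshold for skewed priors. We also count the inflection points above $\alpha^*$ only for the limit $F_\alpha$, and not for $f$ at a fixed prior mean.

## A Proofs

### A.1 Notation

Rescaling $n$, we set $\sigma=1$. Replacing $\Delta$ by $-\Delta$ leaves $f$ unchanged, because $\mathbb E[P_n]=M$. We therefore take $M\le0$. Let $g$ be the density of $\Delta$, and write

$$\beta=\alpha-1,\qquad B=\alpha+1,\qquad J=\sqrt{3-\alpha}\quad(\text{for }\alpha<3).$$

Note that $J^2+\beta=2$. We omit the subscript $\alpha$ from $H$, $K$, and $F$.

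### A.2 Basic Results

**Proof of Proposition 1.** For $1<\alpha\le2$, let $\mu$ be the measure on $[0,\infty)$ with $\mu[0,x]=x^{2-\alpha}$ for $x>0$. When $\alpha=2$, this is a unit mass at zero. Then

$$H(z)=\frac1\kappa\int\frac{\sinh(xz)}{x}\,e^{-x^2/2}\,d\mu(x),\qquad \kappa=\int e^{-x^2/2}\,d\mu(x).$$

This is immediate for $\alpha=2$. For $\alpha<2$, the right side has the correct initial values, and integrating the $x$-derivative of $x^{1-\alpha}\sinh(xz)e^{-x^2/2}$ over $(0,\infty)$ shows that it satisfies (2). In particular, $H'>0$, and $H(z)\ge z$ for $z\geq0$.

Now let $\alpha<2$ and $R=H'/H=\beta/K$. By (2),

$$K'=\beta-zK+K^2,\qquad R'=zR-\beta-R^2 .$$

By the integral formula, $R(z)$ is the mean of $x\coth(xz)\ge x$ under the density on $(0,\infty)$ proportional to $x^{-\alpha}\sinh(xz)e^{-x^2/2}$. As $z\to\infty$, the unnormalized mass of any interval $(0,L]$ is $O(ze^{Lz})$, while the total mass is at least a constant times $e^{(L+1)z}$. So $R\to\infty$ and $K\to0$.

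We also have $K(0)=0$, and $K''=-K<0$ at every positive critical point. Hence $K$ has exactly one positive critical point, which is its maximum.

For $\alpha_1<\alpha_2$, the difference $d=K_{\alpha_2}-K_{\alpha_1}$ solves

$$d'=(\alpha_2-\alpha_1)+(K_{\alpha_1}+K_{\alpha_2}-z)\,d,\qquad d(0)=0.$$

Thus $d>0$ for $z>0$, and $\max K-J$ is strictly increasing in $\alpha$.

Wherever $K=J$, we have $K'=2-zJ$. So if $\max K=J$, the maximum is at $2/J$. If $\max K>J$, then

$$\{z>0:K(z)>J\}=(z_-,z_+),\qquad 0<z_-<2/J<z_+<\infty .$$

In every case, $\max K-J$ has the same sign as $K(2/J)-J$, which is continuous in $\alpha$. This is in turn the sign of $2\beta/J^2-zR(z)$ at $z=2/J$.

It remains to find a sign change. The power series solution of (2) gives $H(z)=z\sum_{k\ge0}T_k$, where

$$T_0=1,\qquad \frac{T_{k+1}}{T_k}=\frac{(2k+2-\alpha)z^2}{(2k+2)(2k+3)},\qquad zR(z)=\frac{\sum(2k+1)T_k}{\sum T_k}.$$

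At $z=2/J$, the terms are as follows, to four decimals.

| $\alpha$ | $T_1$ | $T_2$ | $T_3$ | $T_4$ | $T_5$ | $T_6$ |
|---|---|---|---|---|---|---|
| 1.82 | .1017 | .0376 | .0127 | .0037 | .0009 | .0002 |
| 1.83 | .0969 | .0359 | .0122 | .0036 | .0009 | .0002 |

For $k\ge6$, the ratio $T_{k+1}/T_k$ is below $1/4$. It follows that $zR>1.40>2\beta/J^2$ at $\alpha=1.82$, and $zR<1.40<2\beta/J^2$ at $\alpha=1.83$. ∎

We now turn to the production function. The posterior mean is strictly increasing in the signal and takes both signs. Therefore

$$f(n)=\max_b\ \mathbb E[\Delta\,\Phi(\sqrt n\Delta-b)]-M^+, \tag{A.1}$$

and the maximizer $t=t(n)$ is the $t$-statistic at which the posterior mean is zero. Since $0\le f(n)\le\mathbb E[|\Delta|\min\{1,\sqrt n|\Delta|\}]$, the function $f$ is continuous at zero.

Write $\mathbb E_*$ for the posterior expectation at this threshold. Let $D=\sqrt n\Delta$, so that $\mathbb E_*D=0$, and define

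$$v=\mathbb E_*D^2,\qquad a=\frac{\mathbb E_*D^3}{v},\qquad w=\frac{\mathbb E_*D^4}{v}-a^2 .$$

The Cauchy–Schwarz inequality gives $w\ge0$. A dot denotes the operator $2n\,d/dn$, and $\mathcal E=2nf''/f'$.

**Lemma A.1** (Curvature). *For $n>0$, $f$ and $t$ are smooth, $f'>0$, and*

$$\dot t=a-t,\qquad \mathcal E=t(t-a)-1-w .$$

*Moreover, $f'e^{t^2/2}$ has a strictly negative derivative.*

*Proof.* The number $\theta=\sqrt n\,t$ solves $\int\delta\, e^{\theta\delta-n\delta^2/2}g(\delta)\,d\delta=0$. The left side is smooth in $(\theta,n)$ and has positive derivative in $\theta$. By the implicit function theorem, $\theta$ is smooth and $\theta'=a/(2\sqrt n)$. This gives $\dot t=a-t$.

As in Lemma A.2 of ADMRW, the envelope theorem gives

$$f'(n)=\frac{\phi(t)}{2\sqrt n}\,Q(n),\qquad Q(n)=\int\delta^2e^{\theta\delta-n\delta^2/2}g(\delta)\,d\delta .$$

Differentiating, $\dot Q/Q=a^2-\mathbb E_*D^4/v=-w$. The remaining statements follow. ∎

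If $M=0$, then $t=0$ by symmetry, so $f''<0$. **From now on, $M<0$.**

Let $x=\sqrt nX$ have prior density $p_n$, which satisfies (1) whenever $p$ does. Set

$$m=\sqrt n|M|,\qquad y=t+m,\qquad j=-\dot y=t-a-m .$$

Then $D=x-m$, and the posterior density of $x$ at the threshold is $S^{-1}p_n(x)e^{xy-x^2/2}$, where $S$ is a normalizing constant. Its mean is $m>0$, so $y>0$ by symmetry.

For a uniformly $\alpha$-fat prior, define the slack $\chi(x)=B+xp_n'(x)/p_n(x)\in[0,B]$, and put

$$c_0=\mathbb E_*\chi,\qquad c_1=\mathbb E_*[x\chi],\qquad \tau=\frac{\mathbb E_*[D^2\chi]}{v}\in[0,B].$$

**Lemma A.2** (Moment Identities). *For a uniformly $\alpha$-fat prior, $t\ge0$, $c_1\ge0$, and*

$$c_0=\alpha+v-mt,\qquad \mathbb E_*[D\chi]=-(m+jv),\qquad \mathcal E=\alpha-3+j(j+m)-\tau .$$

*Proof.* We integrate by parts, as in Stein (1981). Integrating the derivative of the posterior density gives $t=y-m=\mathbb E_*[-p_n'/p_n]$. Both $-p_n'/p_n$ and $x\chi$ are odd and are nonnegative on $(0,\infty)$. Since $y>0$, both have nonnegative posterior mean.

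For a polynomial $\psi$, integrate the derivative of $x\psi(x)p_n(x)e^{xy-x^2/2}$. Using $x-y=D-t$, we obtain

$$\mathbb E_*[\psi\chi]=\mathbb E_*\big[\alpha\psi-x\psi'+x\psi\,(D-t)\big].$$

Substitute $x=D+m$. The choices $\psi=1$ and $\psi=D$ give the first two identities. The choice $\psi=D^2$ gives

$$\tau=\alpha-2+w-(a+m)(t-a).$$

Adding the formula for $\mathcal E$ in Lemma A.1 yields $\mathcal E+\tau=\alpha-3+(t-a-m)(t-a)$, which is the third identity. ∎

### A.3 Proof of the Main Theorems

#### A.3.1 Proof of Theorem 1

**Part 1: Consequences of Nonnegative Curvature**

In Claims 1 to 3, the prior is uniformly $\alpha$-fat with $1<\alpha<3$, and $n$ is a sample size at which $\mathcal E\ge0$. Define

$$\ell=\frac vm,\qquad \rho=\frac{\mathbb E_*x^2}{\mathbb E_*x}=\ell+m .$$

**Claim 1.** *We have*

$$4jm\le\tau(B-\tau),\qquad j^2\ge J^2+\tau-jm,\qquad j\ge J,\qquad m\le\frac{B^2}{16J}.$$

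*Proof.* By Lemma A.1, $t(j+m)\ge1$. Since $t\ge0$, we have $j+m>0$. By Lemma A.2, $j(j+m)\ge J^2+\tau>0$. This gives $j>0$ and the second inequality.

Next, $m+jv=-\mathbb E_*[D\chi]=\mathbb E_*[D(B-\chi)]$. The Cauchy–Schwarz inequality, with weights $\chi$ and $B-\chi$, gives

$$(m+jv)^2\le c_0\tau v,\qquad (m+jv)^2\le(B-c_0)(B-\tau)v .$$

Multiply the first bound by $B-\tau$, multiply the second by $\tau$, and add. The result is $(m+jv)^2\le\tau(B-\tau)v$. Since $(m+jv)^2\ge4mjv$, the first inequality of the claim follows.

Because $B<4$, that inequality implies $jm\le\tau$, and so $j\ge J$. It also implies $jm\le B^2/16$, which gives the bound on $m$. ∎

**Claim 2.** *We have $0<J\ell\le c_0-1$. If $m\le2j$, then also*

$$(c_0-1)^2\ge J^2\ell^2+m\ell .$$

*Proof.* By Lemma A.2, $c_1=m(c_0-1)-jv$. Hence

$$\frac{c_0-1}{\ell}=j+\frac{c_1}{v}\ge J .$$

Also $\tau v=\mathbb E_*[(x-m)^2\chi]\ge m^2c_0-2mc_1$, while $jmv=m^2(c_0-1)-mc_1$. Therefore $jm-\tau\le(mc_1-m^2)/v$. If $m\le2j$, Claim 1 and $c_1\ge0$ now give

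$$J^2+\frac m\ell\le j^2+\frac{mc_1}{v}\le\Big(j+\frac{c_1}{v}\Big)^2=\frac{(c_0-1)^2}{\ell^2}.\qquad∎$$

**Claim 3.** *Let $\alpha<2$, $R_0=\beta/J$, and $u=2/J-y$. Then $\rho\ge R(y)$ and*

$$c_0-1=J\ell+mu-(J-m)(\rho-R_0).$$

*Proof.* Let $\nu$ be the measure on $(0,\infty)$ given by

$$d\nu=2x\sinh(xy)\,e^{-x^2/2}p_n(x)\,dx. \tag{A.2}$$

By symmetry, its total mass is $mS$, and $\rho$ is the mean of $x\coth(xy)$ under $\nu/(mS)$.

Recall that $R(y)$ is the mean of the same increasing function under the density proportional to $x^{-\alpha}\sinh(xy)e^{-x^2/2}$. The likelihood ratio of $\nu$ to this density is proportional to $x^{\alpha+1}p_n(x)$, which is nondecreasing. Hence $\rho\ge R(y)$.

By Lemma A.2, $c_0-1=\beta+m(\rho-y)$. Substituting $\beta=JR_0$, $y=J+R_0-u$, and $\ell=\rho-m$ gives the identity. ∎

**Part 2: A Bound at the Critical Coefficient**

For the rest of this proof, $\alpha=\alpha^*$. Proposition 1 gives

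$$J^2>1.17,\qquad J>1.08,\qquad R_0>0.754,\qquad J-R_0=\frac{4-2\alpha}{J}<\frac13,\qquad \frac{B^2}{16}<0.501 .$$

**Claim 4.** *Let $\gamma=0.37$. For every $u<2/J$,*

$$R(2/J-u)-R_0\ge\gamma\,(u^+)^2 .$$

*Proof.* Call the left side $G(u)$. Since $K\le J$, with equality at $2/J$, we have $G\ge0$ and $G(0)=0$. This settles $u\le0$.

For $u\ge0$, the differential equation for $R$ gives

$$G'=R_0u+(u+R_0-J+G)\,G\ \ge\ R_0u+\Big(u-\frac13\Big)G .$$

The function $G_0(u)=\gamma u^2$ satisfies

$$G_0'-\Big(u-\frac13\Big)G_0=\gamma u\Big[2+u\Big(\frac13-u\Big)\Big]\le\gamma\Big(2+\frac1{36}\Big)u\le R_0u .$$

Thus $(G-G_0)'\ge(u-1/3)(G-G_0)$. Since $G-G_0$ vanishes at zero, it stays nonnegative. ∎

**Part 3: Completing the Proof**

Suppose that $\mathcal E\ge0$ at some $n$. We first sharpen the bound on $m$. Let $b=jm$. By Claim 1, $0<b<0.501$ and

$$4b\le\tau(B-\tau)=\beta\tau+(2\tau-\tau^2)\le\tau+1 .$$

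Hence $j^2\ge J^2+\tau-b\ge J^2-1+3b$, and

$$\frac1{m^2}=\frac{j^2}{b^2}>\frac{0.17}{0.501^2}+\frac3{0.501}>6.6 .$$

So $m<0.39$. In particular $m\le2j$, and all of Claim 2 applies.

By Claims 3 and 4, and then by maximizing over $u$,

$$0<c_0-1\le J\ell+mu-(J-m)\gamma(u^+)^2\le J\ell+\xi m,\qquad \xi=\frac{m}{4\gamma(J-m)} .$$

Squaring and comparing with Claim 2 gives

$$\ell\,(1-2J\xi)\le\xi^2m. \tag{A.3}$$

Since $m<0.39$ and $J>1.08$, we have

$$\xi<0.382,\qquad 2J\xi=\frac{m}{2\gamma(1-m/J)}<0.83,\qquad \ell=\rho-m\ge R_0-m>0.36 .$$

The left side of (A.3) therefore exceeds $0.36\cdot0.17>0.061$. The right side is below $0.382^2\cdot0.39<0.057$. This contradiction proves the theorem. ∎

#### A.3.2 Proof of Theorem 2

Let $V(x)=\mathbb E[X^2\mathbf 1\{|X|\le x\}]$. We use two standard facts (Bingham, Goldie, and Teugels, 1987, Section 1.5).

- By Karamata's theorem, $V$ is regularly varying with index $2-\alpha$ if $\alpha\le2$. If $\alpha>2$, it has a finite positive limit and so has index zero.
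- By Potter's bound, if $\omega$ exceeds the index of $V$, then $V(xL)/V(L)\le2x^\omega$ for all $x\ge1$ and all large $L$.

The proof uses the tail of $p$ only through $V$. We may therefore replace $\alpha$ by $\min\{\alpha,2\}$.

**Part 1: Convergence**

For $\eta>0$, let $\mu_\eta$ be the measure with $\mu_\eta[0,x]=V(x/\eta)/V(1/\eta)$. As $\eta\to0$, we have $\mu_\eta[0,x]\to\mu[0,x]$ for every $x>0$. Potter's bound with $\omega\in(2-\alpha,1)$ gives, uniformly in small $\eta$,

$$\int_{(L,\infty)}x^{-1}\,d\mu_\eta\le\int_L^\infty x^{-2}\mu_\eta[0,x]\,dx=O(L^{\omega-1}).$$

Hence $\int\psi\,d\mu_\eta\to\int\psi\,d\mu$ for every continuous $\psi$ on $[0,\infty)$ that is $O(1/x)$ at infinity.

For $y>0$, define

$$h_\eta(y)=\frac1\kappa\int\frac{\phi(y-x)-\phi(y+x)}{2x}\,d\mu_\eta(x).$$

The kernel equals $\phi(y)e^{-x^2/2}\sinh(xy)/x\ge0$, and its integral over $y>0$ is $(2\Phi(x)-1)/(2x)$. Both are admissible choices of $\psi$. So $h_\eta\to H\phi$ pointwise, and the integrals over $(0,\infty)$ converge. By Scheffé's lemma, $h_\eta\to H\phi$ in $L^1(0,\infty)$. The density $q_\eta$ of $\eta X+Z$ likewise converges to $\phi$ in $L^1$.

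Let $A(\eta)=\kappa\eta V(1/\eta)$. For $n=\eta^2$, we have $2x^2p_n(x)\,dx=\eta^2V(1/\eta)\,d\mu_\eta(x)$ on $(0,\infty)$. Therefore

$$
\begin{aligned}
f(\eta^2)&=\frac1\eta\int_{\mathbb R}\Big[\int(x-m)\phi(y-x)p_n(x)\,dx\Big]^+dy\\
&=\int_0^\infty\big[A(\eta)h_\eta(y)-|M|\,q_\eta(y)\big]^+dy .
\end{aligned}\tag{A.4}
$$

Negative values of $y$ contribute nothing, by symmetry.

The function $A$ is positive, continuous, and regularly varying at zero with index $\beta>0$. For small $|M|$, let $\eta_M$ be the smallest solution of $A(\eta)=|M|$, and put $n_M=\eta_M^2$. Then $\eta_M\to0$ and $A(\sqrt r\eta_M)/|M|\to r^{\beta/2}$.

Equation (A.4) now gives $f(rn_M)/|M|\to F(r)$. The convergence is locally uniform because the functions are monotone and the limit is continuous.

**Part 2: Shape of the Limit**

Define $z=z(r)$ by $H(z)=r^{-\beta/2}$. It decreases from $\infty$ to $0$ as $r$ increases. By (2), $(H'\phi)'=-\beta H\phi$. Moreover,

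$$H'(z)\phi(z)=\frac1{2\kappa}\int[\phi(z-x)+\phi(z+x)]\,d\mu(x)\to0\qquad(z\to\infty),$$

since $\mu$ is either a point mass or has a density that vanishes at infinity. Hence

$$F'(r)=\frac\beta2\,r^{\beta/2-1}\int_z^\infty H\phi=\frac12H(z)^{J^2/\beta}H'(z)\phi(z).$$

The logarithmic derivative of the last expression with respect to $z$ is $J^2/K-K$. So $F''(r)$ has the sign of $K(z(r))-J$.

For $\alpha<2$, the stated shapes follow from the description of $K$ in the proof of Proposition 1. Also $F'(0+)=\infty$, because $J^2/K-K\to\infty$ as $z\to\infty$. For $\alpha=2$, we have $K(z(r))=r^{-1/2}$ and $J=1$.

Finally, if $\alpha>\alpha^*$, choose $r\ne r'$ in the interval where $F$ is strictly convex. For all small $M\ne0$,

$$f(rn_M)+f(r'n_M)>2f\Big(\frac{r+r'}2\,n_M\Big), \tag{A.5}$$

so $f$ is not concave. ∎

#### A.3.3 Proof of Theorem 3

*Part 1.* If $\alpha\le\alpha^*$ or $M=0$, then $f$ is concave and efficiency is one. Let $\alpha^*<\alpha<2$ and $M<0$, and let $z_+$ be as in the proof of Proposition 1.

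We claim that $f''<0$ wherever $t\ge z_+$. Suppose instead that $\mathcal E\ge0$ at such a point. Claim 1 gives $m<9/16<J$. Claims 2 and 3 give

$$0\le mu-(J-m)(\rho-R_0).$$

But $y>t\ge z_+$ implies both $u<0$ and $\rho\ge R(y)>R_0$, a contradiction.

Put $c=e^{-z_+^2/2}$, which depends only on $\alpha$, and define

$$\Lambda(n)=\min\big\{f'(n)e^{t(n)^2/2},\ f'(n)/c\big\}.$$

By Lemma A.1, the first function in the minimum always has negative derivative. Since $t\ge0$, the second attains the minimum only where $t\ge z_+$, and there it also has negative derivative. So $\Lambda$ is decreasing.

Because $c\Lambda\le f'\le\Lambda$, the increasing concave function $\tilde f(n)=\int_0^n\Lambda$ satisfies $c\tilde f\le f\le\tilde f$. For every feasible strategy,

$$\sum_if(n_i)\le\sum_i\tilde f(n_i)\le I\tilde f(N/I)\le\frac{If(N/I)}{c}.$$

*Part 2.* By Theorem 2, the ratio converges to $IF_2(1/I)/F_2(1)$, which is the stated expression. It tends to zero as $I\to\infty$. Since putting all users on one idea is feasible, the ratio bounds efficiency from above. ∎

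### A.4 Additional Proofs

**Proof of Corollary 1.** Part 1 follows from Theorem 1 and Jensen's inequality, since $f$ is continuous and strictly increasing on $[0,\infty)$. For part 2, take $N=I(r+r')n_M/2$. By (A.5), reallocating users between two ideas improves on equal division. ∎

**Proof of Proposition 2.** This is a concavification argument in the spirit of Aumann and Perles (1965). As in the proof of Theorem 2, replace $\alpha$ by $\min\{\alpha,2\}$. Let $(r_-,r_+)$ be the interval where $F''>0$, so that $r_-=0$ exactly when $\alpha=2$.

For $\lambda>0$, the function $F(r)-\lambda r$ attains its maximum, because $F(r)\le Cr^{\beta/2}$. It has no maximizer in $(r_-,r_+)$, and it has at most one in each of $[0,r_-]$ and $[r_+,\infty)$.

Its maxima over these two sets are continuous in $\lambda$. The second is larger for small $\lambda$, since $F$ is unbounded. For large $\lambda$, the second is negative and the first is nonnegative. So they are equal at some $\lambda$.

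Thus a strictly increasing affine function $T\ge F$ touches $F$ at exactly two points, $r_1\le r_-$ and $r_2\ge r_+$. If $\alpha<2$, then $r_1>0$ because $F'(0+)=\infty$. If $\alpha=2$, then $r_1=0$.

We next need a growth bound. By (A.4), $f$ is at most the production function for $M=0$, which is

$$f_0(n)=\int_0^\infty x\,\big(2\Phi(\sqrt nx)-1\big)\,p(x)\,dx .$$

The concavity of $\Phi$ on $[0,\infty)$ gives $f_0(rn)\le\sqrt rf_0(n)$ for $r\ge1$. Also $f_0(n_M)/|M|=\int_0^\infty h_{\eta_M}$ is bounded. Hence $f(rn_M)/|M|\le C(1+\sqrt r)$ for all $r$ and all small $M$.

The empirical distributions of $n_i/n_M$ have bounded means, so they are tight. Let $\pi$ be a subsequential limit. Its mean is at most $\bar r$. By Theorem 2 and the growth bound, the optimal gain divided by $I|M|$ converges to $\int F\,d\pi$ along the subsequence.

Feasible strategies that use only the sizes $r_1n_M$ and $r_2n_M$ achieve $T(\bar r)$ in the limit. Therefore

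$$\int F\,d\pi\ge T(\bar r)\ge\int T\,d\pi\ge\int F\,d\pi .$$

Equality throughout forces $\pi$ to have mean $\bar r$ and support in $\{r_1,r_2\}$. ∎

**Proof of Proposition 3.** Suppose that $\mathcal E\ge0$ at some $n$. Claims 1 and 2 give $m<1/J$ and $\ell\le\alpha/J$. Hence $\rho<L$, where $L=4/J$.

Recall the measure $\nu$ in (A.2). Since $x\coth(xy)\ge x$, Markov's inequality gives $\nu(0,2L]\ge mS/2$. Because $x^4p_n(x)$ is nondecreasing, for $y\ge1$ we have

$$\frac{\nu[1/y,2L]}{\nu[3L,4L]}\le\frac{\int_{1/y}^{2L}x^{-3}\sinh(xy)\,dx}{\int_{3L}^{4L}x^{-3}\sinh(xy)e^{-x^2/2}\,dx}=O\big(y^3e^{-Ly}\big).$$

Choose $Y\ge1$, depending only on $\alpha$, so that this bound is at most $1/4$ for $y\ge Y$.

If $y\ge Y$, then $\nu(0,1/y)\ge mS/4$. If $y<Y$, then $xy\le2LY$ throughout $(0,2L]$. In both cases, with $\zeta=\sqrt n\,\mathbb E|X|$,

$$\frac{mS}{4}\le\nu\{x:xy\le2LY\}\le\zeta\sinh(2LY).$$

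Finally, $S=\int\cosh(xy)e^{-x^2/2}p_n(x)\,dx\ge1-\zeta$, because $e^{-x^2/2}\ge1-|x|$. Therefore

$$\frac{|M|}{\mathbb E|X|}=\frac m\zeta\le4\sinh(2LY)+m\le4\sinh(2LY)+\frac1J .$$

Taking the right side as $C(\alpha)$ proves the proposition. ∎
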